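# Forward Secret Key Sharing with Two Mutually Wiretapping Users: Improved Bounds and the Capacity Region under a Less Noisy Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—Three users observe i.i.d. outputs of correlated finite sources. Users 1 and 2 each send one public message to user 3, and each wants a key with user 3 that is hidden from the other. We improve both bounds of Salimi, Salmasizadeh and Aref on this forward key capacity region. As in their proofs, we first let users 1 and 2 form their keys from their own data. The new inner bound adds a linear coding term to theirs. The new outer bound is strictly smaller than theirs, and than that of Ye and Narayan, for almost every source with nontrivial alphabets. The new bounds meet whenever user 3 is less noisy than one user as an observer of the other user's source. This gives a single-letter capacity region for a class of sources with nonempty interior. They also meet for a class of additively masked sources. The earlier inner and outer bounds can each be off by a factor arbitrarily close to two, which is the worst possible. If a key may also depend on the other user's message, the achievable rates can almost double. For that variant we give a separate outer bound, and the capacity region under an additional condition.

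**Keywords**—Information theoretic security, secret key sharing, source model, secret key capacity region, linear codes.

## I. INTRODUCTION

A base station often needs separate keys with subscribers who do not trust each other. When their observations are correlated, a public message can help the other subscriber to agree on a key while reducing the sender's own key rate. This paper studies that tradeoff for two subscribers who each speak once.

Key agreement from correlated sources goes back to Maurer [3] and to Ahlswede and Csiszár [2], who found the one-way capacity for a single key. Ye and Narayan [4] bounded the region of two mutually private keys under unrestricted discussion. Salimi, Salmasizadeh and Aref [1] introduced the one-way versions. For the forward strategy, in which the subscribers transmit, they gave an inner bound based on random binning and an outer bound. They showed that the bounds meet when the sources form a Markov chain. Later work solved problems with other secrecy requirements [5], [6], and treated noisy channels [7] and continuous sources with a helper [8]. We know of no later improvement of the forward bounds of [1].

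We enlarge the inner bound of [1] (Theorem 1) and tighten its outer bound (Theorem 2). We then determine the capacity region under a less noisy condition that needs to hold for only one of the two users (Theorem 3). Finally, we find the worst-case looseness of the earlier bounds (Theorem 4). These statements concern keys formed from a user's own data, which is the setting of the proofs in [1]. The general definition in [1] also lets a key depend on the other user's message. We show that this changes the problem, and we state separately what holds for it. The general forward region remains open, and the backward strategy is not considered.

Several tools are borrowed. The use of one linear code at two encoders is due to Körner and Marton [9], and Ahlswede and Han [10] combined it with binning. The single-letterization is that of Csiszár and Körner [11]. The auxiliary observer $J$ in Theorem 2 follows Gohari and Anantharam [12] and Wagner and Anantharam [13].

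Section II gives the model, Section III the results and Section IV special cases. Proofs are in Section V, conclusions in Section VI and lemmas in the appendix. Logarithms are binary, $h$ is the binary entropy function, and boldface denotes a block of length $N$. All auxiliary alphabets are finite.

## II. THE SOURCE MODEL

User $j\in\{1,2,3\}$ observes $\mathbf X_j$, where the triples $(X_1,X_2,X_3)$ are i.i.d. on finite alphabets. User $j$ also has private randomness $M_j$, independent of everything else. For $j=1,2$, user $j$ publishes $F_j=f_j(M_j,\mathbf X_j)$. User 3 computes estimates $\hat K,\hat L$ from $(M_3,\mathbf X_3,F_1,F_2)$. The keys $K\in\mathcal K$ and $L\in\mathcal L$ are formed in one of two ways.

- *Local keys* [1, Sec. V.B]: $K=K(M_1,\mathbf X_1)$ and $L=L(M_2,\mathbf X_2)$.
- *Adaptive keys* [1, Sec. II]: $K=K(M_1,\mathbf X_1,F_2)$ and $L=L(M_2,\mathbf X_2,F_1)$.

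***Definition 1***: A nonnegative pair $(R_1,R_2)$ is achievable if, for every $\varepsilon>0$ and all large $N$, some strategy satisfies

$$\Pr\{K\ne\hat K\}<\varepsilon,\qquad I(K;M_2,\mathbf X_2,F_1)<N\varepsilon,$$
$$H(K)>N(R_1-\varepsilon),\qquad \log|\mathcal K|<H(K)+N\varepsilon,$$

together with the symmetric conditions for $L$ and $R_2$.

***Definition 2***: The set of achievable pairs is denoted by $\mathcal C$ for local keys and by $\mathcal C^+$ for adaptive keys.

Both sets are closed and convex, and $\mathcal C\subseteq\mathcal C^+$. We write

$$C_1=I(X_1;X_3|X_2),\qquad C_2=I(X_2;X_3|X_1),\qquad C_3=I(X_1;X_2|X_3).$$

We now recall the known bounds. For a distribution

$$p(u|s)\,p(s|x_1)\,p(v|t)\,p(t|x_2)\,p(x_1,x_2,x_3),\tag{1}$$

put

$$\begin{aligned}
I_1&=H(S|X_2,U)-H(S|X_3,T,U),\\
I_2&=H(T|X_1,V)-H(T|X_3,S,V),\\
I_{12}&=H(S|X_2,U)+H(T|X_1,V)-H(S,T|X_3,U,V).
\end{aligned}$$

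Note that $I_1+I_2-I_{12}=I(S;T|X_3,U,V)\ge0$. Theorem 1 of [1] states that nonnegative pairs with $R_1\le I_1$, $R_2\le I_2$ and $R_1+R_2\le I_{12}$ are achievable. Let $\mathcal R_0$ be the closed convex hull of all such pairs.

The outer bound of [1, Theorem 2] amounts to the rectangle $R_1\le C_1$, $R_2\le C_2$. Its other inequalities impose no restriction, because they allow $S=T$ to be independent of the sources and of arbitrarily large entropy. Ye and Narayan [4] add a sum bound, which for sources of full support is

$$R_1+R_2\le I(X_1,X_2;X_3).\tag{2}$$

## III. SECRET KEY RATE REGIONS

***Theorem 1 (inner bound)***: Let $A,B$ take values in a finite field $\mathbb F_q$, and consider a distribution

$$p(u|s)\,p(s,a|x_1)\,p(v|t)\,p(t,b|x_2)\,p(x_1,x_2,x_3)$$

for which

$$\Gamma=\min\{H(A|S,X_2),\,H(B|T,X_1)\}-H(A+B|S,T,X_3)\ \ge 0 .$$

Then $\mathcal C$ contains every nonnegative pair satisfying

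$$R_1\le I_1+\Gamma,\qquad R_2\le I_2+\Gamma,\qquad R_1+R_2\le I_{12}+\Gamma.$$

Constant $A$ and $B$ give the bound of [1]. The extra term has the following meaning. User 3 decodes $\mathbf A+\mathbf B$, but need not decode either summand. A linear form in $\mathbf B$ published by user 2 then gives user 3 the same form in $\mathbf A$, and conversely. These forms serve as key material as long as their total rate stays below the minimum in $\Gamma$.

For the outer bound, define for $U-X_1-(X_2,X_3)$ and $V-X_2-(X_1,X_3)$

$$\Delta_1(U)=I(X_1;X_3|U)-I(X_1;X_2|U),\qquad \Delta_2(V)=I(X_2;X_3|V)-I(X_2;X_1|V).$$

For a constant argument, $\Delta_j(\emptyset)=C_j-C_3$. Define also

$$\delta=\inf_{p(j|x_1,x_2)}\Big\{I(X_1;X_2|J)+\max_W\big[I(X_1,X_2;J|W)-I(X_1,X_2;X_3|W)\big]\Big\},$$

where $W-(X_1,X_2)-(J,X_3)$. The choice $W=(X_1,X_2)$ shows that $\delta\ge0$. We have $\delta=0$ if some degraded version $J$ of $X_3$ satisfies $X_1-J-X_2$.

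***Theorem 2 (outer bound)***: Every pair in $\mathcal C^+$ satisfies (2) and, for some distribution (1),

$$R_1\le I(X_1;X_3|X_2,U),\qquad R_2\le I(X_2;X_3|X_1,V),\tag{3}$$

$$R_1+R_2\le C_3+\Delta_1(U)+\Delta_2(V)+\delta.\tag{4}$$

If the pair is in $\mathcal C$, the distribution can be chosen so that, in addition,

$$R_1+R_2\le C_3+\Delta_1(U)+\Delta_2(V)-\max\{\Delta_1(S),\Delta_2(T)\}.\tag{5}$$

It suffices to take $|\mathcal U|\le|\mathcal X_1|+2$ and $|\mathcal S|\le|\mathcal X_1|(|\mathcal X_1|+2)$, and likewise for $V$ and $T$.

Here $U$ and $V$ represent the public messages. A message may raise the sum bounds, but (3) charges its sender for what it discloses.

***Corollary 1***: Fix alphabets with at least two letters each, and label the users so that $|\mathcal X_1|\le|\mathcal X_2|$. For Lebesgue-almost every source, the pair

$$\big(C_1,\ \min\{C_2,I(X_2;X_3)\}\big)$$

lies in the outer bounds of [1] and [4], but no distribution (1) satisfies (3) and (5) at this pair. Hence Theorem 2 strictly improves both earlier outer bounds on $\mathcal C$ for almost every source.

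We say that user 3 *dominates for user 1* if

$$0\le\Delta_1(U)\le\Delta_1(\emptyset)\quad\text{for all }U-X_1-(X_2,X_3).\tag{6}$$

Domination for user 2 is defined symmetrically. We have $\Delta_1(\emptyset)-\Delta_1(U)=I(U;X_3)-I(U;X_2)$. Therefore (6) holds whenever the channel $p(x_3|x_1)$ is less noisy than $p(x_2|x_1)$ in the usual sense [16]. In particular, it holds when $p(x_2|x_1)$ is a stochastically degraded version of $p(x_3|x_1)$. No Markov chain among the sources is needed.

***Theorem 3 (capacity region)***: Suppose that user 3 dominates for user 1. Then $\mathcal C$ is the set of nonnegative pairs satisfying

$$\begin{aligned}
R_1&\le I(X_1;X_3|X_2),\\
R_2&\le I(X_2;X_3|X_1,V),\\
R_1+R_2&\le I(X_1;X_3|X_2)+I(X_2;X_3|V)-I(X_2;X_1|V)
\end{aligned}\tag{7}$$

for some $V-X_2-(X_1,X_3)$ with $|\mathcal V|\le|\mathcal X_2|+1$. If user 3 dominates for both users, this region is

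$$R_1\le C_1,\qquad R_2\le C_2,\qquad R_1+R_2\le I(X_1,X_2;X_3)-I(X_1;X_2).\tag{8}$$

In either case, if also $\delta=0$, then $\mathcal C^+=\mathcal C$.

***Theorem 4 (worst-case gaps)***: For every source,

$$[0,C_1/2]\times[0,C_2/2]\subseteq\mathcal R_0\subseteq\mathcal C\subseteq\mathcal C^+\subseteq[0,C_1]\times[0,C_2].$$

The factor two cannot be reduced, in the following senses.

(a) For every integer $m\ge9$ there are a source and a pair $R$ achievable by Theorem 1 such that $\beta R\in\mathcal R_0$ only if $\beta\le\frac12+\frac2m$.

(b) For every integer $m\ge1$ there is a source for which $(m,m)$ lies in $\mathcal C^+$ and in the outer bounds of [1] and [4], whereas Theorem 2 gives $R_1+R_2\le m+2$ on $\mathcal C$.

Multi-letter extensions of $\mathcal R_0$ use only local keys. By (b), they can all miss $\mathcal C^+$ by a factor approaching two.

## IV. SPECIAL CASES

***Case 1 (weakly dependent users)***: Let $|\mathcal X_3|\ge|\mathcal X_1|$. Take a source of full support in which $X_1,X_2$ are independent and the matrix $P_3=[p(x_3|x_1)]$ has full row rank. Then (7) is the region $\mathcal C$ for every source in a neighborhood of this one.

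To see this, let $P_2=[p(x_2|x_1)]$, let $p_2$ be the law of $X_2$ as a row vector, and let $P_3^\dagger$ be the Moore–Penrose right inverse of $P_3$. The matrix

$$Q=\mathbf 1p_2+P_3^\dagger(P_2-\mathbf 1p_2)$$

has unit row sums and satisfies $P_3Q=P_2$. Its entries are positive near the chosen source, so (6) holds there. Thus Theorem 3 covers an open set of sources, while the Markov sources solved in [1] have measure zero.

***Case 2 (binary symmetric sources)***: Let $X_j\in\{\pm1\}$ and

$$p(x_1,x_2,x_3)=\tfrac18(1+\rho_{12}x_1x_2+\rho_{13}x_1x_3+\rho_{23}x_2x_3).$$

All pairwise channels are binary symmetric, so (6) holds if $|\rho_{12}|\le|\rho_{13}|$. Theorem 3 and its mirror image therefore determine $\mathcal C$ whenever

$$|\rho_{12}|\le\max\{|\rho_{13}|,|\rho_{23}|\}.$$

The region is (8) if $|\rho_{12}|\le\min\{|\rho_{13}|,|\rho_{23}|\}$.

Suppose that $\rho_{12}=t^2\rho_{13}\rho_{23}$ with $0\le t\le1$. Let $J$ be $X_3$ multiplied by an independent sign of mean $t$. Then

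$$p(x_1,x_2|j)=\tfrac14(1+t\rho_{13}x_1j)(1+t\rho_{23}x_2j),$$

so $\delta=0$ and (8) is also $\mathcal C^+$.

***Case 3 (additively masked sources)***: Let $X_1=(A,W_1)$, $X_2=(B,W_2)$ and $Z=A+B$. Assume that $A$ is uniform on $\mathbb F_q$ and independent of $(Z,W_1,W_2,X_3)$, and that $W_1,W_2$ are independent. The remaining dependence is arbitrary. Then

$$\mathcal C=\mathcal C^+=\{(R_1,R_2)\ge 0:\ R_1\le C_1,\ R_2\le C_2,\ R_1+R_2\le I(X_1,X_2;X_3)\}.\tag{9}$$

The converse is contained in Theorem 2. For achievability, use Theorem 1 with $S=W_1$, $T=W_2$ and constant $U,V$. The variable $B$ is also uniform and independent of $(Z,W_1,W_2,X_3)$. Hence both entropies in the minimum equal $H(Z|W_1,W_2)$, and $\Gamma=I(Z;X_3|W_1,W_2)$. Moreover,

$$I_1=I(W_1;X_3|W_2),\qquad I_2=I(W_2;X_3|W_1),\qquad I_{12}=I(W_1,W_2;X_3).$$

Adding $\Gamma$ to these gives the three bounds in (9).

## V. PROOFS

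### A. PROOF OF THEOREM 1

Let $(R_1,R_2)$ satisfy the stated inequalities. Since $I_{12}\le I_1+I_2$,

$$(R_1-I_1)^++(R_2-I_2)^+\le\Gamma.$$

Choose $g_j\ge(R_j-I_j)^+$ with $g_1+g_2=\Gamma$. Let $H_0$ be the minimum appearing in $\Gamma$, put $Z=A+B$, and fix $\eta>0$.

**Construction of the Codebooks**

Set

$$\begin{aligned}
r_1&=H(S|X_2,U)-R_1+g_1+\eta,\\
r_2&=H(T|X_1,V)-R_2+g_2+\eta,\\
g_0&=H_0-\Gamma+\eta.
\end{aligned}$$

Draw random binning maps $\phi_1$ for $\mathbf S$ and $\phi_2$ for $\mathbf T$, of rates $r_1$ and $r_2$. For $i=0,1,2$, draw an independent uniform matrix $G_i$ over $\mathbb F_q$ with $N$ columns and $\lfloor Ng_i/\log q\rfloor$ rows. Let $G$ be the three matrices stacked. Its rate tends to $H_0+\eta$.

**Encoding**

User 1 generates $(\mathbf U,\mathbf S,\mathbf A)$ from $\mathbf X_1$ letter by letter. User 2 generates $(\mathbf V,\mathbf T,\mathbf B)$ from $\mathbf X_2$ in the same way. They send

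$$F_1=(\mathbf U,\phi_1(\mathbf S),G_0\mathbf A,G_2\mathbf A),\qquad F_2=(\mathbf V,\phi_2(\mathbf T),G_0\mathbf B,G_1\mathbf B).$$

The keys will be extracted from $\Theta_1=(\mathbf S,G\mathbf A)$ and $\Theta_2=(\mathbf T,G\mathbf B)$.

**Decoding and Error Probability Analysis**

The choice of $g_1,g_2$ gives

$$r_1>H(S|X_3,T,U,V),\quad r_2>H(T|X_3,S,U,V),\quad r_1+r_2>H(S,T|X_3,U,V).$$

By the Slepian–Wolf theorem [14], user 3 recovers $(\mathbf S,\mathbf T)$ with vanishing average error probability. Since $g_0>H(Z|S,T,X_3)$, Lemma 2(a) lets user 3 recover $\mathbf Z$ from $G_0\mathbf A+G_0\mathbf B$. User 3 then computes

$$G_1\mathbf A=G_1\mathbf Z-G_1\mathbf B,\qquad G_2\mathbf B=G_2\mathbf Z-G_2\mathbf A,$$

and so knows $\Theta_1$ and $\Theta_2$.

**Analysis of Security Conditions**

By Lemma 2(b) and Markov's inequality, we can fix the maps and matrices so that the error probability tends to zero and

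$$H(G\mathbf A|\mathbf S,\mathbf X_2)\ge N(H_0-\eta),\qquad H(G\mathbf B|\mathbf T,\mathbf X_1)\ge N(H_0-\eta).$$

Apart from $\mathbf U$, the message $F_1$ has rate at most $r_1+g_0+g_2+o(1)$. Therefore

$$\begin{aligned}
\tfrac1NH(\Theta_1|\mathbf X_2,F_1)&\ge H(S|X_2,U)+H_0-\eta-(r_1+g_0+g_2)-o(1)\\
&=R_1-3\eta-o(1).
\end{aligned}$$

Fano's inequality gives $H(\Theta_1|\mathbf X_3,F_1,F_2)=o(N)$. The same estimates hold for $\Theta_2$. Apply Lemma 1, and let $N\to\infty$ and then $\eta\to0$. ∎

### B. PROOF OF THEOREM 2

Consider a strategy satisfying Definition 1, and put $F=(F_1,F_2)$ and $\Omega=(F,K,L)$. We write $a\lesssim b$ if $(a-b)/N$ is bounded above by a quantity that vanishes as $\varepsilon\to0$ and $N\to\infty$.

Secrecy, uniformity and Fano's inequality give

$$(1-\varepsilon)\log|\mathcal K|\le N\log|\mathcal X_3|+2N\varepsilon+1,$$

and likewise for $\mathcal L$. Thus the key lengths are $O(N)$. Since $M_3$ is independent of all other variables, it follows that $H(K,L|\mathbf X_3,F)\lesssim0$.

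For either kind of key, $(\mathbf X_2,F)$ is a function of $(M_2,\mathbf X_2,F_1)$, and $(\mathbf X_1,F,K)$ is a function of $(M_1,\mathbf X_1,F_2)$. Hence

$$I(K;\mathbf X_2,F)\lesssim0,\qquad I(L;\mathbf X_1,F,K)\lesssim0.\tag{10}$$

Also, $\Omega-(\mathbf X_1,\mathbf X_2)-\mathbf X_3$ is a Markov chain.

**Individual Rates**

These facts give

$$NR_1\lesssim H(K|\mathbf X_2,F)\lesssim I(K;\mathbf X_3|\mathbf X_2,F)\le I(\mathbf X_1;\mathbf X_3|\mathbf X_2,F_1).\tag{11}$$

In the last step $F_2$ was dropped, since it is generated from $\mathbf X_2$ alone. The bound for $R_2$ is symmetric.

**Sum Rate**

Similarly,

$$\begin{aligned}
N(R_1+R_2)&\lesssim H(K|F)+H(L|F,K)\lesssim I(K,L;\mathbf X_3|F)\\
&=I(\mathbf X_1,\mathbf X_2;\mathbf X_3|F)-I(\mathbf X_1,\mathbf X_2;\mathbf X_3|\Omega).
\end{aligned}\tag{12}$$

The right side is at most $NI(X_1,X_2;X_3)$, which proves (2).

Next, revealing the keys hardly reduces the dependence between users 1 and 2. Indeed, by the chain rule and (10),

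$$\begin{aligned}
I(\mathbf X_1;\mathbf X_2|F)&\le I(K;\mathbf X_2|F)+I(L;\mathbf X_1|F,K)+I(\mathbf X_1;\mathbf X_2|\Omega)\\
&\lesssim I(\mathbf X_1;\mathbf X_2|\Omega).
\end{aligned}$$

For a random variable $E$, define

$$\Phi(E)=I(\mathbf X_1,\mathbf X_2;\mathbf X_3|E)-I(\mathbf X_1;\mathbf X_2|E),$$

and let $\Delta_j^N$ denote $\Delta_j$ for the block source. Combining the last inequality with (12), and applying the upper bound of Lemma 3 to $(F_1,F_2)$, we get

$$N(R_1+R_2)\lesssim\Phi(F)-\Phi(\Omega)\le NC_3+\Delta_1^N(F_1)+\Delta_2^N(F_2)-\Phi(\Omega).\tag{13}$$

It remains to bound $\Phi(\Omega)$ from below. For local keys, the lower bound of Lemma 3 applies to the variables $(F_1,K)$ and $(F_2,L)$, and gives

$$\Phi(\Omega)\ge\max\{\Delta_1^N(F_1,K),\ \Delta_2^N(F_2,L)\}.\tag{14}$$

For either kind of key, generate $\mathbf J$ from $(\mathbf X_1,\mathbf X_2)$ through a memoryless channel $p(j|x_1,x_2)$. Reveal $F_1,F_2,K,L$ in this order. Each is a function of one user's data and the variables already revealed. Conditioning on such a function cannot increase the conditional mutual information between $(M_1,\mathbf X_1)$ and $(M_2,\mathbf X_2)$. Hence $I(\mathbf X_1;\mathbf X_2|\mathbf J,\Omega)\le NI(X_1;X_2|J)$, and so

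$$-\Phi(\Omega)\le NI(X_1;X_2|J)+I(\mathbf X_1,\mathbf X_2;\mathbf J|\Omega)-I(\mathbf X_1,\mathbf X_2;\mathbf X_3|\Omega).$$

Apply Lemma 4 to the triple $((X_1,X_2),J,X_3)$ and take the infimum over $J$. This gives

$$-\Phi(\Omega)\le N\delta.\tag{15}$$

**Choice of the Auxiliary Variables**

Let $Q$ be an independent uniform index in $\{1,\dots,N\}$. Put

$$U=(Q,F_1,X_{3,1}^{Q-1},X_{2,Q+1}^N),\qquad V=(Q,F_2,X_{3,1}^{Q-1},X_{1,Q+1}^N).$$

For local keys put $S=(U,K)$ and $T=(V,L)$. For adaptive keys put $S=U$ and $T=V$. By Lemma 4, inequalities (11) and (13)–(15) become (3)–(5), up to vanishing terms. The same lemma gives $U-S-X_1-(X_2,X_3)$ and $V-T-X_2-(X_1,X_3)$.

No term of (3)–(5) involves both $(U,S)$ and $(V,T)$. We may therefore couple these two pairs as in (1) without changing the bounds.

Finally, apply the support lemma [16, App. C] twice. For each $u$, at most $|\mathcal X_1|$ values of $S$ are needed to preserve $p(x_1|u)$ and the contribution to $\Delta_1(S)$. Then $|\mathcal X_1|+2$ values of $U$ preserve $p(x_1)$, $I(X_1;X_3|X_2,U)$, $\Delta_1(U)$ and $\Delta_1(S)$. The same holds for $(V,T)$. With the alphabets bounded, compactness allows passage to the limit. ∎

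### C. PROOF OF COROLLARY 1

Almost every source has the following properties.

1. It has full support.
2. For $\{a,b\}=\{1,3\}$, the laws $p(x_a|x_2)$ are distinct for distinct $x_2$. So are the laws $p(x_a|x_2,x_b)$ for each fixed $x_b$.
3. The differences $p_{X_1|X_2,X_3}(\cdot|x_2,x_3)-p_{X_1|X_2,X_3}(\cdot|x_2,x_3')$ span all vectors on $\mathcal X_1$ whose entries sum to zero.

Each property fails only on the zero set of a nonzero polynomial. For property 3, note that these conditional laws can be prescribed freely and that $|\mathcal X_2|(|\mathcal X_3|-1)\ge|\mathcal X_1|-1$.

The stated pair satisfies the earlier bounds because $I(X_1,X_2;X_3)=C_1+I(X_2;X_3)$.

Now suppose that $(C_1,R_2)$ satisfies (3) and (5). Then (3) forces $I(U;X_3|X_2)=0$. For each $u$, the vector $p(u|\cdot)$ is therefore orthogonal to the differences in property 3, and so it is constant. Hence $U$ is independent of $X_1$, and $\Delta_1(U)=C_1-C_3$. By (5),

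$$R_2\le D:=\Delta_2(V)-\Delta_2(T)=I(T;X_3|V)-I(T;X_1|V).$$

The chain rule gives

$$\begin{aligned}
I(X_2;X_3)-D&=I(V;X_3)+I(X_2;X_3|T)+I(T;X_1|V),\\
C_2-D&=I(V;X_3|X_1)+I(X_2;X_3|X_1,T)+I(T;X_1|X_3,V).
\end{aligned}$$

Suppose that either right side is zero. By properties 1 and 2, its second term can vanish only if $T$ determines $X_2$. Its third term can then vanish only if $V$ determines $X_2$. But then its first term equals $I(X_2;X_3)$ or $C_2$, and both are positive. This contradiction shows that $R_2<\min\{C_2,I(X_2;X_3)\}$. ∎

### D. PROOF OF THEOREM 3

For achievability, take $S=X_1$, $T=X_2$ and constant $U,A,B$ in Theorem 1. Then $I_1=C_1$, $I_2=I(X_2;X_3|X_1,V)$ and

$$I_{12}=I(X_1,X_2;X_3|V)-I(X_1;X_2|V)=C_1+\Delta_2(V).$$

These are the bounds in (7).

For the converse, (6) gives $\Delta_1(U)\le C_1-C_3$ and $\Delta_1(S)\ge0$. Hence (5) implies $R_1+R_2\le C_1+\Delta_2(V)$, and (3) supplies the other two inequalities. If $\delta=0$, then (4) gives the same sum bound on $\mathcal C^+$.

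The cardinality bound follows from the support lemma, by preserving $p(x_2)$, $I(X_2;X_3|X_1,V)$ and $\Delta_2(V)$. If user 3 also dominates for user 2, a constant $V$ maximizes both of these information quantities, and (7) becomes (8). ∎

### E. PROOF OF THEOREM 4

The choice $S=X_1$, $T=V=X_2$ with constant $U$ puts $(C_1,0)$ in $\mathcal R_0$. By symmetry, $(0,C_2)\in\mathcal R_0$. Convexity and (3) now give the stated inclusions.

**Part (a)**

Let $q=2^m$ and $\alpha=2^{-m^2}$. Let $W$ be Bernoulli$(\alpha)$. Let $Z=0$ when $W=0$, and let $Z$ be uniform on $\mathbb F_q$ when $W=1$. With $A$ uniform and independent of $(Z,W)$, put $B=A+Z$ and

$$X_1=A,\qquad X_2=(B,W),\qquad X_3=(Z,W).$$

Since the field has characteristic two, $A+B=Z$, and Case 3 applies. Here $C_1=\alpha m$ and $C_2=I(X_1,X_2;X_3)=h(\alpha)+\alpha m$. So Theorem 1 achieves $R=(\alpha m,h(\alpha))$. As $h(\alpha)\ge\alpha m^2$, it suffices to prove that

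$$\frac{R_1}{\alpha m}+\frac{R_2}{\alpha m^2}\le1+\frac4m\quad\text{on }\mathcal R_0.\tag{16}$$

Fix a distribution (1) and a nonnegative pair satisfying the three inequalities of [1]. Put $\kappa=I(S;A|U)$ and $\Lambda=m^2+2m+2$. The Markov chains in (1) give

$$R_1\le I(S;X_3|X_2,U)=\alpha\kappa,\qquad R_2\le I_2\le H(X_3|A,V)\le H(W|A,V)+\alpha m.\tag{17}$$

They also give

$$0\le I_{12}=I(S;X_3|X_2,U)+I_2-I(S;X_2|X_3,U,V).$$

Using $h(x)\le x\log(e/x)$, we conclude that

$$I(S;X_2|X_3,U,V)\le C_1+C_2\le\alpha\Lambda.\tag{18}$$

For a nonnegative measure $\mu$ on $\mathbb F_q$, let $f(\mu)$ be its total mass times the value of $I(S;A|U)$ when $A$ follows the normalized measure. The channel $p(u,s|a)$ is held fixed, and $f(0)=0$. The function $f$ is nonnegative, homogeneous and concave, and hence it is monotone.

Let $\lambda$ be the uniform law, and let $\lambda_{\mathcal A}$ be its restriction to a set $\mathcal A$. Conditioning on the indicator of $\mathcal A$ costs at most one bit, so

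$$\kappa=f(\lambda)\le1+f(\lambda_{\mathcal A})+m\,(1-\lambda(\mathcal A)).\tag{19}$$

Define

$$\mu_v(a)=\Pr\{A=a,V=v,W=0\},\qquad\pi(v)=\Pr\{V=v|W=1\},$$

$$\mathcal A_v=\{a:\mu_v(a)\ge\alpha\Lambda\pi(v)/q\},\qquad\theta=\sum_v\pi(v)\lambda(\mathcal A_v).$$

On the event $W=0$ we have $B=A$. Keeping only this event in (18), and using the monotonicity of $f$, we get

$$\alpha\Lambda\ge\sum_vf(\mu_v)\ge\alpha\Lambda\sum_v\pi(v)f(\lambda_{\mathcal A_v}).$$

Averaging (19) with weights $\pi(v)$ now yields

$$\kappa\le2+m(1-\theta).\tag{20}$$

Let $Y$ be the indicator of $A\in\mathcal A_V$. Given $W=1$, the variables $A$ and $V$ are independent. Therefore

$$\Pr\{Y=1,W=1\}=\alpha\theta,\qquad\Pr\{Y=0,W=1\}=\alpha(1-\theta).$$

The definition of $\mathcal A_v$ also gives $\Pr\{Y=0,W=0\}\le\alpha\Lambda(1-\theta)$. Applying $h(x)\le x\log(e/x)$ for each value of $Y$, we obtain

$$\begin{aligned}
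H(W|A,V)\le H(W|Y)&\le\alpha\theta\log\frac e{\alpha\theta}+\alpha(1-\theta)\log\big(e(\Lambda+1)\big)\\
&\le\alpha\big[\theta m^2+\log(\Lambda+1)+2\big].
\end{aligned}$$

For $m\ge9$ we have $\log(\Lambda+1)+2\le m$. Thus (17) and (20) give

$$\frac{R_1}{\alpha m}\le1-\theta+\frac2m,\qquad\frac{R_2}{\alpha m^2}\le\theta+\frac2m.$$

Their sum is (16), which is preserved under convex combinations and limits.

**Part (b)**

Let $E_1,E_2$ be independent fair bits, and put $E=E_1\oplus E_2$. Given $(E_1,E_2)$, let $P_E$, $Q_E$ and $P_{1-E}=Q_{1-E}$ be three independent uniform $m$-bit strings. Put

$$X_1=(E_1,P_0,P_1),\qquad X_2=(E_2,Q_0,Q_1),\qquad X_3=(E_1,E_2,P_E,Q_E).$$

If users 1 and 2 publish $E_1$ and $E_2$, then $K=P_E$ and $L=Q_E$ are perfect adaptive keys. Hence $(m,m)\in\mathcal C^+$. This protocol is also allowed in [4], so $(m,m)$ lies in both earlier outer bounds.

The channel from $X_1$ to $X_2$ reveals a uniformly chosen one of $P_0,P_1$. It can be simulated from $X_3$ by outputting $(E_2\oplus1,Q'_0,Q'_1)$, where $Q'_E=P_E$ and $Q'_{1-E}$ is a fresh uniform string. So user 3 dominates for user 1, and by symmetry for user 2. Since $C_1=C_2=m+1$ and $C_3=m$, inequality (5) gives

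$$R_1+R_2\le C_1+C_2-C_3=m+2$$

on $\mathcal C$. ∎

## VI. CONCLUSIONS

Both forward bounds of [1] were improved. For local keys, the capacity region was found whenever user 3 dominates for one of the two users. The same region holds for adaptive keys if also $\delta=0$. For the masked sources of Case 3, linear codes attain the capacity region under both conventions, while $\mathcal R_0$ may reach only about half of an achievable pair.

The general region remains open. A natural next case is the binary symmetric source in which users 1 and 2 are more correlated with each other than either is with user 3. Another question is to characterize the sources for which adaptive keys help.

## APPENDIX

### A. LEMMA 1

*Let $(\Theta_1,F_1)$ be a function of $(M_1,\mathbf X_1)$ and $(\Theta_2,F_2)$ a function of $(M_2,\mathbf X_2)$. Then $\mathcal C$ contains the pair given by*

$$NR_1=[H(\Theta_1|\mathbf X_2,F_1)-H(\Theta_1|\mathbf X_3,F_1,F_2)]^+,$$

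$$NR_2=[H(\Theta_2|\mathbf X_1,F_2)-H(\Theta_2|\mathbf X_3,F_1,F_2)]^+.$$

Proof: We use the following consequence of [2, Theorem 1]. Suppose that a sender, a receiver and a wiretapper observe i.i.d. copies of $\Theta$, $Y$ and $E$. Then one message from the sender achieves every key rate below $H(\Theta|E)-H(\Theta|Y)$. The key is formed from the sender's data, and it is reliable, secret and uniform in the sense of Definition 1.

Repeat the given block construction independently, and publish all copies of $F_1$ and $F_2$. User 1 applies the cited result with $\Theta=\Theta_1$, $Y=(\mathbf X_3,F_1,F_2)$ and $E=(\mathbf X_2,F_1)$. User 2 does the same symmetrically. Everything that user 2 generates depends only on its source and its independent randomness. It therefore adds nothing to what user 2 knows about $K$. The same holds for user 1 and $L$. ∎

### B. LEMMA 2

*Let $(A,Y)$ be i.i.d. with $A\in\mathbb F_q$. Let $G$ be a uniform $k\times N$ matrix with $(k/N)\log q\to\gamma$.*

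*(a) If $\gamma>H(A|Y)$, then $\mathbf A$ can be decoded from $(G\mathbf A,\mathbf Y)$ with vanishing average error probability.*

*(b) For every $\eta>0$, with probability tending to one over $G$,*

$$H(G\mathbf A|\mathbf Y)\ge N\big(\min\{\gamma,H(A|Y)\}-\eta\big).$$

Proof: Part (a) is standard [15]. Two distinct sequences have the same image with probability $q^{-k}$, so a union bound over the conditionally typical sequences applies.

For (b), append independent rows to reach the rate $\gamma'=\max\{\gamma,H(A|Y)\}+\eta/2$. By (a) and Markov's inequality, the enlarged matrix has vanishing error probability with probability tending to one. For such a matrix, Fano's inequality gives

$$NH(A|Y)\le H(G\mathbf A|\mathbf Y)+N(\gamma'-\gamma)+o(N),$$

which proves the claim. ∎

### C. LEMMA 3

*Let $E_1,E_2$ be generated according to $p(e_1|\mathbf x_1)\,p(e_2|\mathbf x_2)$. Then*

$$\max\{\Delta_1^N(E_1),\Delta_2^N(E_2)\}\le\Phi(E_1,E_2)\le NC_3+\Delta_1^N(E_1)+\Delta_2^N(E_2).$$

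Proof: The chain rule and the Markov structure give

$$\begin{aligned}
I(\mathbf X_1,\mathbf X_2;\mathbf X_3|E_1,E_2)&=NI(X_1,X_2;X_3)-I(E_1;\mathbf X_3)-I(E_2;\mathbf X_3)\\
&\quad-I(E_1;E_2|\mathbf X_3)+I(E_1;E_2),\\
I(\mathbf X_1;\mathbf X_2|E_1,E_2)&=NI(X_1;X_2)-I(E_1;\mathbf X_2)-I(E_2;\mathbf X_1)+I(E_1;E_2).
\end{aligned}$$

Subtract the second identity from the first. Use $I(X_1,X_2;X_3)-I(X_1;X_2)=C_1+C_2-C_3$, together with

$$I(E_1;\mathbf X_3)-I(E_1;\mathbf X_2)=N(C_1-C_3)-\Delta_1^N(E_1)$$

and its mirror image. The result is

$$\Phi(E_1,E_2)=NC_3+\Delta_1^N(E_1)+\Delta_2^N(E_2)-I(E_1;E_2|\mathbf X_3).$$

This proves the upper bound. For the lower bound, data processing gives

$$I(E_1;E_2|\mathbf X_3)\le I(\mathbf X_1;E_2|\mathbf X_3)=NC_3-I(\mathbf X_1;\mathbf X_2|\mathbf X_3,E_2).$$

Therefore

$$\Phi(E_1,E_2)-\Delta_1^N(E_1)\ge\Delta_2^N(E_2)+I(\mathbf X_1;\mathbf X_2|\mathbf X_3,E_2)=I(\mathbf X_2;\mathbf X_3|\mathbf X_1,E_2)\ge0.$$

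The other inequality is symmetric. ∎

### D. LEMMA 4

This lemma is a form of the identity of [11].

*Let $(X,Y,Z)$ be i.i.d., and let $E-\mathbf X-(\mathbf Y,\mathbf Z)$. For an independent uniform index $Q$, put $E^*=(Q,E,Y^{Q-1},Z_{Q+1}^N)$, and identify $(X,Y,Z)$ with the $Q$th letter. Then $E^*-X-(Y,Z)$ and*

$$I(\mathbf X;\mathbf Y|E)-I(\mathbf X;\mathbf Z|E)=N[I(X;Y|E^*)-I(X;Z|E^*)],$$

$$I(\mathbf X;\mathbf Y|\mathbf Z,E)\le NI(X;Y|Z,E^*).$$

Proof: The Markov chain follows from memorylessness. With $E_i=(E,Y^{i-1},Z_{i+1}^N)$,

$$H(Y^i,Z_{i+1}^N|E)-H(Y^{i-1},Z_i^N|E)=H(Y_i|E_i)-H(Z_i|E_i).$$

Summing over $i$ gives $H(\mathbf Y|E)-H(\mathbf Z|E)$ on the left. Subtracting $N[H(Y|X)-H(Z|X)]$ from both sides proves the equality.

For the inequality, use $H(\mathbf Y|\mathbf Z,E)\le\sum_iH(Y_i|Z_i,E_i)$ and $H(\mathbf Y|\mathbf X,\mathbf Z,E)=NH(Y|X,Z)$. ∎
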